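# From PAC Learning to Replicable Learning in Generic Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the computational cost of replicability for concept classes that are built from cryptography. Suppose that a class and its PAC learner make black-box use of a prime-order group, trapdoor permutations, identity-based encryption and rerandomizable fully homomorphic encryption. We show that the learner can be made replicable with polynomial overhead, given a SAT oracle that has no access to these primitives. Such an oracle does not threaten their security. Hence none of them, including groups where the Decisional Diffie–Hellman (DDH) assumption holds, yields a fully black-box separation of replicable learning from PAC, online or private learning. This is specific to PAC learning: rerandomizable encryption is known to separate replicability from privacy for general statistical tasks.

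Our main tool is a replicable algorithm for linear equations in the exponent. It turns a distribution over rules, each with its own group elements, into a single rule on which independent executions agree.

## 1 Introduction

A learning algorithm is replicable if rerunning it on new data, with the same random seed, is likely to return the same hypothesis.

**Definition 1.1** (Replicable Algorithm; [ILPS22]). An algorithm $\mathcal A$ is $\rho$-replicable if, for every distribution $\mathcal D$, we have $\Pr[\mathcal A(S;r)\ne\mathcal A(S';r)]\le\rho$. Here $S,S'$ are independent i.i.d. samples from $\mathcal D$ and $r$ is a shared random string.

Every finite class $\mathscr C$ is replicably learnable from $\mathrm{poly}(\log|\mathscr C|)$ examples, by an exhaustive search [BGH+23]. The situation in polynomial time is much less clear. Kalavasis, Karbasi, Velegkas and Zhou [KKVZ24] charted it, and showed that one-way functions give a class that is efficiently replicably learnable but not efficiently online learnable. They asked whether efficient online learners, and efficient pure differentially private (DP) learners, can be made replicable.

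Some efficient learners cannot be. Replicability implies privacy, and private learning is hard for classes built from order-revealing encryption [BZ16] or from obfuscation-type assumptions [BCD24]. This leaves the question of what more basic cryptography can do.

### 1.1 Our Contributions

Throughout, learning is realizable, distribution-free and improper.

**Replicability & PAC Learning.** An exhaustive search over hypotheses evaluates the underlying primitive exponentially often, which is enough to break it. So we ask:

> Q1. *Can a PAC learner be made replicable without breaking the cryptography it uses?*

**Theorem 1.2** (Informal, see Theorem 2.4). Consider any efficient PAC learner that makes black-box use of a generic group and of the other primitives listed in the abstract. It can be made replicable in polynomial time, given an ordinary SAT oracle. The resulting hypotheses do not use the SAT oracle.

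**Replicability & Groups.** Groups are where one would most expect this to fail. They allow a key to be rerandomized, which hides the example it came from and so helps with privacy. For replicability, two executions must find the *same* key among exponentially many equivalent ones, without computing discrete logarithms.

> Q2. *Can independent executions agree on the group elements inside a hypothesis?*

**Theorem 1.3** (Informal, see Theorem 3.1). Suppose that we can sample rules, each containing its own group elements, that satisfy a linear equation with a random example with probability $\delta$. With polynomially many group operations and SAT queries, we can replicably find one rule that does so with probability $\Omega(\delta^4)$.

**The Black-Box Landscape.**

> Q3. *Which separations can these primitives provide?*

**Corollary 1.4** (Informal, see Corollary 4.2). They give no fully black-box separation between any two of efficient PAC, approximate DP, pure DP and replicable learning.

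Both questions of [KKVZ24] therefore have positive answers in this model. Online learning remains strictly weaker than the four notions above [Blu94, Bun20, KKVZ24], and so does statistical query learning [NST26].

**Caveats.** As is standard for fully black-box constructions [RTV04], the given learner must be correct for every implementation of the primitives. We do not cover learners that fail on a small fraction of implementations or keys. Nor do we cover constructions that use the code of a primitive, or groups with a pairing.

### 1.2 Related Work

**Computational Separations.** Kasiviswanathan et al. [KLN+11] asked whether efficient learning implies efficient private learning, and [BZ16, BCD24] gave conditional negative answers. Bun et al. [BGH+23] separated privacy from replicability. Their result is listed in [KKVZ24] as a separation for PAC learning from one-way functions, but it concerns the task of outputting a ciphertext and assumes rerandomizable encryption. Whether one-way functions suffice is posed as open in [NST26]. Corollary 4.2 shows that neither assumption gives the PAC version in a fully black-box way.

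**Black-Box Barriers.** Learning the likely queries of a protocol goes back to [IR89, BM09], and learning its likely linear relations in a generic group appears in [PRV12]. Our trapdoor oracle follows [GKM+00]. Barriers are known for particular routes to the hardness of privacy, namely traitor tracing [TZ17] and order-revealing encryption [ZZ18]. Our barrier applies to every concept class in the model.

**Replicable Algorithms.** Our selection routine is the finite-class learner of [BGH+23], with hashing in place of a random ordering. Spans of explicit vectors can be computed replicably [NST26]. In our setting the right-hand sides are group elements, and only an unknown $\delta$ fraction of the equations hold. The passage from replicability to privacy follows [GKM21, BGH+23].

### 1.3 Notation

We write $\alpha,\beta,\rho,\varepsilon$ for the error, confidence, replicability and privacy parameters. Groups $\mathbb G$ have prime order $p$ and are written additively. For $A\in\mathbb Z_p^k$ and $b\in\mathbb G^k$, let $A\cdot b=\sum_iA_ib_i$. We call $A$ a *true relation* on $b$ if $A\cdot b=0$. A circuit is *plain* if it has no oracle gates.

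## 2 Efficient Replicability and PAC Learning

Our oracles have two parts. The first is the generic group of Shoup [Sho97].

**Definition 2.1** (Group Oracle). For each $n\ge2$ fix an $n$-bit prime $p$. An *encoding* is any injection $\sigma:\mathbb Z_p\to\{0,1\}^{2n}$, and its values are called *labels*. The oracle provides $p$ and $\sigma(1)$. Given $\sigma(i)$, $\sigma(j)$ and $\lambda,\mu\in\mathbb Z_p$, it returns $\sigma(\lambda i+\mu j)$. It returns $\bot$ if one of the two strings is not a label.

The second part is any oracle for which each hidden fact can be detected by only a few queries.

**Definition 2.2** (Local Family). A family $\mathfrak X$ of oracles with polynomially long answers is *local* if there are a constant $\kappa$ and an efficient randomized simulator $\mathtt{Sim}$ with the following properties.

1. Each $X\in\mathfrak X$ assigns to each query $z$ a set $\mathrm{cl}(z)$ of at most $\kappa$ queries.
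2. $\mathtt{Sim}$ receives a bound $Z$ in unary and the answers of $X$ on a set $U$. It also receives the answers on a fixed set of *short* queries, which is computable in time $\mathrm{poly}(Z)$. It then answers queries online. For each query $z$ it *logs* at most $\kappa$ queries of length at most $\kappa|z|$.
3. For all $X$ and all sets $U,Q$ of at most $Z$ queries, there is a random $X'\in\mathfrak X$ that agrees with $X$ on $Q$ and satisfies, for every $Z$-query algorithm $\mathcal B$,
$$\Pr[\mathcal B^{\mathtt{Sim}}\text{ accepts and nothing in }\mathrm{cl}(Q)\setminus U\text{ is logged}]\le\Pr[\mathcal B^{X'}\text{ accepts}]+1/Z .$$

For example, the family of all functions $\{0,1\}^*\to\{0,1\}$ is local. Take $\mathrm{cl}(z)=\{z\}$, let $\mathtt{Sim}$ log each query and answer $0$ outside $U$, and let $X'$ equal $X$ on $U\cup Q$ and $0$ elsewhere. Appendix D gives one local family that implements all our other primitives.

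Fix a local family $\mathfrak X$. An *implementation* $O$ consists of an encoding for each $n$ and an oracle $X\in\mathfrak X$.

**Definition 2.3** (Black-Box Class and Learner). A class is given by a polynomial-time oracle algorithm $\mathtt{Ver}$. An example $(x,y)\in\{0,1\}^d\times\{0,1\}$ is *valid* for a concept $c$ if $\mathtt{Ver}^O(c,x,y,w)$ accepts for some $w$. Here $c$ and $w$ have length $\mathrm{poly}(d)$. A distribution is *realizable* if its whole support is valid for a single $c$.

A *black-box PAC learner* is a polynomial-time oracle algorithm that PAC learns all realizable distributions, for every $d$ and every implementation $O$. Its hypotheses may query $O$.

Taking $w$ to be empty gives all classes with efficiently computable concepts.

**Theorem 2.4** (From PAC Learner to Replicable Learner). If a class has a black-box PAC learner, then there is an algorithm with oracles $O$ and SAT such that, for every implementation $O$:

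- (a) it is $\rho$-replicable on every distribution;
- (b) on realizable distributions, it has error at most $\alpha$ with probability at least $1-\beta$;
- (c) it runs in time $\mathrm{poly}(d,1/\alpha,1/\rho,\log(1/\beta))$;
- (d) its hypotheses have length and evaluation time $\mathrm{poly}(d,1/\alpha)$, and they query only $O$.

The SAT oracle lets us select replicably among plain circuits. So we build the hypothesis in rounds. In each round, plain circuits look at what is known about $x$ and propose further queries.

To decide what to ask, we run the given learner on a pool of examples against a simulated oracle. Suppose the run avoids the unknown parts of the computations that certify these examples. Then it is a run under some other implementation in which they are all valid, so it predicts well. Otherwise it has found a new part of a certificate. This cannot happen in many rounds, because certificates are short.

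The simulation must also know when group elements from different examples satisfy an equation. Theorem 3.1 supplies this information. The full proof is in Appendix C.

## 3 Replicable Linear Rules in the Exponent

An *item* is a pair $(u,a)$ of a string and a vector $a\in\mathbb G^m$. A *rule* is a pair $(g,b)$ of a program $g\in\{0,1\}^s$ and constants $b\in\mathbb G^k$. A fixed polynomial-time map, which uses no oracle, sends $(g,u)$ either to $\bot$ or to a pair $(A,B)\in\mathbb Z_p^k\times\mathbb Z_p^m$. The rule *hits* the item if the result is a pair with
$$A\cdot b=B\cdot a .$$

**Theorem 3.1** (Replicable Linear Rules). There is an algorithm $\mathtt{rRule}$ with a group oracle, a SAT oracle, and sample access to a distribution of items and a distribution of rules. It is $\eta$-stable in the sense of Appendix A, and it runs in time polynomial in the lengths of its samples, $1/\delta$, $1/\eta$ and $\log(1/\beta)$.

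Suppose that a random rule hits an independent random item with probability at least $\delta$. Then, with probability at least $1-\beta$, the output is a rule that hits a random item with probability at least $\delta^4/2^{19}$.

The proof, in Appendix B, has three stages.

1. We choose $g$. We cannot test every program in the group. Instead we collect true relations from sampled rules, and select a program whose equations are solvable as a consequence of these relations.
2. We find group elements on which executions can agree. Two vectors $b$ that hit the same item have the same value of $A\cdot b$. So some linear forms in $b$ have frequent values, even if $b$ itself has high entropy.
3. We select constants that are linear combinations of these frequent values.

## 4 Private Learning and Black-Box Separations

**Corollary 4.1** (Pure DP). Theorem 2.4 also holds with $\varepsilon$-DP in place of $\rho$-replicability, and $1/\varepsilon$ in place of $1/\rho$.

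A *fully black-box separation* of PAC learning from replicable learning consists of a class, a black-box PAC learner and a polynomial-time reduction. The reduction receives oracle access to an implementation and to any replicable learner with polynomial sample size and polynomial-time hypotheses. It must then break the implementation. Separations from private learning are defined in the same way.

**Corollary 4.2.** There is no fully black-box separation of PAC learning from replicable, pure DP or approximate DP learning based on any combination of:

- one-way functions, one-way permutations and collision-resistant hash functions;
- trapdoor permutations and identity-based encryption;
- perfectly rerandomizable fully homomorphic encryption;
- prime-order groups in which DDH is hard.

This includes separations in which the easy side is online or private learning, since such learners give black-box PAC learners. Both corollaries are proved in Appendix E.

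## 5 Conclusion

For a large part of cryptography, black-box constructions cannot make replicable learning harder than PAC learning. Two questions remain open. Our proof runs the learner on oracles that are partly real and partly simulated, and we do not know whether it suffices for the learner to be correct on most oracles. We also do not know whether non-black-box techniques give a separation from one-way functions or DDH.

## References

- [BCD24] M. Bun, A. Cohen, R. Desai. Private PAC learning may be harder than online learning. ALT 2024.
- [BGH+23] M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, J. Sorrell. Stability is stable. STOC 2023.
- [Blu94] A. Blum. Separating distribution-free and mistake-bound learning models over the Boolean domain. SIAM J. Comput., 1994.
- [BM09] B. Barak, M. Mahmoody. Merkle puzzles are optimal. CRYPTO 2009.
- [Bun20] M. Bun. A computational separation between private learning and online learning. NeurIPS 2020.
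- [BZ16] M. Bun, M. Zhandry. Order-revealing encryption and the hardness of private learning. TCC 2016.
- [GKM+00] Y. Gertner, S. Kannan, T. Malkin, O. Reingold, M. Viswanathan. The relationship between public key encryption and oblivious transfer. FOCS 2000.
- [GKM21] B. Ghazi, R. Kumar, P. Manurangsi. User-level differentially private learning via correlated sampling. NeurIPS 2021.
- [ILPS22] R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. STOC 2022.
- [IR89] R. Impagliazzo, S. Rudich. Limits on the provable consequences of one-way permutations. STOC 1989.
- [KKVZ24] A. Kalavasis, A. Karbasi, G. Velegkas, F. Zhou. On the computational landscape of replicable learning. arXiv:2405.15599, 2024.
- [KLN+11] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? SIAM J. Comput., 2011.
- [MT07] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.
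- [NST26] M. Noivirt, J. Sorrell, E. Tsfadia. Computationally efficient replicable learning of parities and applications. arXiv:2602.09499, 2026.
- [PRV12] P. Papakonstantinou, C. Rackoff, Y. Vahlis. How powerful are the DDH hard groups? IACR ePrint, 2012.
- [RTV04] O. Reingold, L. Trevisan, S. Vadhan. Notions of reducibility between cryptographic primitives. TCC 2004.
- [Sho97] V. Shoup. Lower bounds for discrete logarithms and related problems. EUROCRYPT 1997.
- [TZ17] B. Tang, J. Zhang. Barriers to black-box constructions of traitor tracing systems. TCC 2017.
- [ZZ18] M. Zhandry, C. Zhang. Impossibility of order-revealing encryption in idealized models. TCC 2018.

## A Preliminaries

Call a procedure *$\eta$-stable* if, with probability at least $1-\eta$, it returns an *ideal output* that depends only on its input distributions and its seed.

Consider $t$ such procedures with independent seeds, where each input distribution is determined by the earlier outputs. By a union bound along the ideal outputs, the sequence is $t\eta$-stable. Two executions with the same seeds then agree with probability at least $1-2t\eta$. This remains true if they also share the coins used to generate samples. We use these facts without further comment, and we split the confidence parameter in the same way.

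**Lemma A.1** (Replicable Selection). Let $\phi(g,W)$ be an NP predicate with $g\in\{0,1\}^s$, and let $\mathrm{score}(g)=\Pr_W[\phi(g,W)]$. Given a target $v$, a slack $\gamma$, samples of $W$ and a SAT oracle, there is an $\eta$-stable algorithm with running time $\mathrm{poly}(s,|W|,1/\gamma,1/\eta,\log(1/\beta))$. If some $g$ has score at least $v$, then its output has score at least $v-\gamma$ with probability at least $1-\beta$.

*Proof.* Let $\theta=\eta/5$, $J=\lceil4(s+1)/\theta^3\rceil$ and $\Delta=\gamma/(J+1)$. Put $H_j=\{g:\mathrm{score}(g)\ge v-j\Delta\}$. The seed consists of a uniform $j\in[J]$ and a pairwise independent hash $\psi:\{0,1\}^s\to[2^s]$.

Let $\hat H$ be the set of programs with empirical score at least $v-j\Delta$. Output its member with the least $(\psi(g),g)$, or $0^s$ if it is empty. Membership in $\hat H$ is in NP, so binary search finds this member.

*Correctness.* Take enough samples that all $2^s$ scores are estimated within $\Delta$, except with probability $\min(\beta,\theta)$. Then $H_{j-1}\subseteq\hat H\subseteq H_{j+1}$, which gives the claim.

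*Stability.* The ideal output is obtained by using $H_{j+1}$ in place of $\hat H$. Let $n_1=|H_{j-1}|$ and $n_2=|H_{j+1}|-n_1$. At most two values of $j$ have $n_1=0<n_2$. The sets are nested and have size at most $2^s$, so at most $4s/\theta^2$ values have $n_2>\theta^2n_1>0$. Together these are at most a $\theta$ fraction of $[J]$.

For any other $j$, we are done if $n_2=0$. Otherwise let $\pi$ be $(n_1n_2)^{-1/2}$, rounded up to a multiple of $2^{-s}$. By Chebyshev's inequality, some member of $H_{j-1}$ has hash at most $\pi2^s$, except with probability $1/(n_1\pi)$. No other member of $H_{j+1}$ does, except with probability $n_2\pi$. These two probabilities sum to at most $3\theta$. ∎

**Lemma A.2** (Saturation). Let $S_0,\dots,S_T$ be i.i.d. random subspaces of a $D$-dimensional space. Then $\Pr[S_0\not\subseteq S_1+\dots+S_T]\le D/(T+1)$.

*Proof.* From each $S_i$ that is not contained in the sum of the others, pick a vector outside that sum. These vectors are independent, so there are at most $D$ such indices. The claim follows by symmetry. ∎

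## B Proof of Theorem 3.1

### B.1 Choosing the Program

**Lemma B.1.** Under the hypothesis of Theorem 3.1, we can stably select a program $g$ with the following property. There is an efficiently samplable distribution $\mu$, determined by $g$ and the input distributions, such that $(g,b)$ with $b\sim\mu$ hits a random item with probability at least $\delta^2/20$.

*Proof.* By Hoeffding's inequality and a union bound over $\mathbb G^k$, some $M=O((k\log p+\log(2/\delta))/\delta^2)$ has the following property for each fixed $g$. With probability at least $1-\delta/20$ over $M$ items, every $b$ that hits at least $\delta M/2$ of them has hitting probability at least $\delta/4$.

Fix items $(u_i,a_i)_{i\le M}$. Suppose that $g$ gives a pair $(A_i,B_i)$ for each $i$ in a set $I$. Define
$$S_I(g)=\Big\{(\lambda_iB_i)_{i\in I}:\ \sum_{i\in I}\lambda_iA_i=0\Big\}\subseteq\mathbb Z_p^{Mm},$$
with zeros in the blocks outside $I$. Since $\mathbb G\cong\mathbb Z_p$, the system $\{A_i\cdot b=B_i\cdot a_i\}_{i\in I}$ is solvable exactly when $S_I(g)$ consists of true relations on $(a_1,\dots,a_M)$. In that case, Gaussian elimination on the $A_i$ finds a solution using group operations.

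A sample $W$ consists of $M$ items and a space $\mathrm{Rel}$ of true relations. To form $\mathrm{Rel}$, draw $\lceil8Mm/\delta\rceil$ rules. For each of them take the space $S_I$ of its program, where $I$ is the set of items that it hits, and add up these spaces. Let $\phi(g,W)$ state that $S_I(g)$ is defined and contained in $\mathrm{Rel}$ for some $I$ of size at least $\delta M/2$. This is an NP predicate that makes no group queries.

A further random rule hits at least $\delta M/2$ of the items with probability at least $\delta/2$. By Lemma A.2, its space lies in $\mathrm{Rel}$ except with probability $\delta/8$. So some program has score at least $3\delta/8$, and Lemma A.1 selects a $g$ with score at least $\delta/4$.

To sample from $\mu$, draw a fresh $W$, find a witness $I$ with the SAT oracle, and solve the system. Return $0$ if there is no witness. The hitting probability is at least $(\delta/4-\delta/20)\cdot\delta/4=\delta^2/20$. ∎

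For $k=0$ there are no constants, so Lemma B.1 already outputs a complete rule. We now reduce to this case.

### B.2 Finding Common Group Elements

Fix $g$ and $\mu$ as above, and let $\delta_1=\delta^2/20$. For an item $e$, let $A_e$ be the first vector that $g$ gives on $e$, or $0$ if it gives $\bot$. Define
$$\omega(A,b)=\Pr_{b'\sim\mu}[A\cdot b'=A\cdot b].$$
For a list $\mathbf A=(A_1,\dots,A_K)$ and a threshold $\tau$, define
$$\mathrm{val}_\tau(\mathbf A)=\Pr_{e,\ b\sim\mu}\big[(g,b)\text{ hits }e\text{ and }A_e\in\mathrm{span}\{A_i:\omega(A_i,b)\ge\tau\}\big].$$

**Lemma B.2.** For $K=\lceil16k/\delta_1\rceil$, we can stably select a list with $\mathrm{val}_{\delta_1/8}(\mathbf A)\ge\delta_1/6$.

*Proof.* We first show that a good list exists. Let $h(e)$ be the probability over $b\sim\mu$ that $(g,b)$ hits $e$. All vectors that hit $e$ have the same value of $A_e\cdot b$. So whenever $(g,b)$ hits $e$, we have $\omega(A_e,b)\ge h(e)$. Items with $h(e)<\delta_1/2$ contribute at most $\delta_1/2$ to the hitting probability. Hence
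$$\Pr[(g,b)\text{ hits }e\text{ and }\omega(A_e,b)\ge\delta_1/2]\ge\delta_1/2 .$$

A *random list* is $(A_{e_1},\dots,A_{e_K})$ for fresh items $e_i$. For fixed $b$, apply Lemma A.2 to the subspace that is spanned by $A_e$ if $\omega(A_e,b)\ge\delta_1/2$ and is zero otherwise. It shows that a random list has expected $\mathrm{val}_{\delta_1/2}$ at least $7\delta_1/16$.

We next make this quantity checkable without the group. To generate $W$, draw an item $e$, vectors $b,b_1,\dots,b_J\sim\mu$, and $\lceil16Jk/\delta_1\rceil$ random lists. Let $S_j$ be the span of all vectors $A$ in these lists with $A\cdot b_j=A\cdot b$. The sample records $A_e$, whether $(g,b)$ hits $e$, and the spaces $S_j$.

Call a vector *certified* if it lies in at least $\delta_1J/4$ of the $S_j$. Let $\phi(\mathbf A,W)$ state that $(g,b)$ hits $e$ and that the certified $A_i$ span a space containing $A_e$.

Take $J=O(\delta_1^{-2}\log(K/\delta_1))$. For any fixed list, except with probability $\delta_1/16$, each $\omega(A_i,b)$ is within $\delta_1/8$ of the fraction of $j$ with $A_i\cdot b_j=A_i\cdot b$. In that event every certified $A_i$ has $\omega(A_i,b)\ge\delta_1/8$. So every list satisfies
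$$\mathrm{val}_{\delta_1/8}(\mathbf A)\ge\mathrm{score}(\mathbf A)-\delta_1/16 .$$

For a random list, apply Lemma A.2 to $S_1\times\dots\times S_J\subseteq\mathbb Z_p^{Jk}$. Except with probability $\delta_1/16$, we have $A_i\in S_j$ whenever $A_i\cdot b_j=A_i\cdot b$. If the frequencies are also accurate, every $A_i$ with $\omega(A_i,b)\ge\delta_1/2$ is certified. So some list has score at least $5\delta_1/16$.

Lemma A.1 selects a list with score at least $\delta_1/4$. Its value is at least $3\delta_1/16\ge\delta_1/6$. ∎

**Lemma B.3.** We can stably select a polynomially long vector $P$ of group elements that contains $A_i\cdot b$ whenever $\omega(A_i,b)\ge\delta_1/8$.

*Proof.* Consider the random element $A_i\cdot b$ for uniform $i$ and $b\sim\mu$. Each required element has probability at least $\tau=\delta_1/(8K)$.

The candidates are lists of $t=\lceil3/\tau^2\rceil$ strings. A sample consists of the labels of two independent draws. A candidate fails if these labels are equal and it does not contain them. The $t$ most likely labels fail with probability at most $1/t$. Lemma A.1 therefore selects a list that fails with probability at most $2\tau^2/3$. Such a list contains every element of probability at least $\tau$. Finally, discard the strings that are not labels. ∎

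### B.3 Choosing the Constants

Given $b\sim\mu$, compute $I=\{i:A_i\cdot b\text{ occurs in }P\}$. Choose a basis among the $A_i$ with $i\in I$. Gaussian elimination gives a matrix $\Gamma\in\mathbb Z_p^{k\times|P|}$ such that $A_i\cdot(\Gamma P)=A_i\cdot b$ on this basis, and hence on its span. By Lemmas B.2 and B.3, the rule $(g,\Gamma P)$ hits a random item with probability at least $\delta_1/6=\delta^2/120$.

Now regard $\Gamma$ as a program without constants. It acts on the items $(u,(a,P))$ through the equation $0=B\cdot a-A\cdot(\Gamma P)$. Lemma B.1 with $k=0$ selects one matrix $\Gamma^*$ with hitting probability at least $(\delta^2/120)^2/20\ge\delta^4/2^{19}$. Output $(g,\Gamma^*P)$.

The algorithm makes four calls to Lemma A.1. Each sample distribution is determined by the input distributions and the earlier outputs, so the algorithm is stable. ∎

## C Proof of Theorem 2.4

We assume that the learner and $\mathtt{Ver}$ use one group. Remark C.5 removes this assumption.

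### C.1 Parameters and Views

Let $\zeta=\alpha/7$. Running the learner and then its hypothesis gives a *predictor*. It receives $m_0$ training examples and a test point, and it errs with probability at most $\zeta$. Let $q$ bound the number and length of the queries of the predictor and of $\mathtt{Ver}$. Set
$$\ell=(\kappa+3)q,\quad N=\lceil m_0/\zeta\rceil,\quad R=\lceil N\ell/\zeta\rceil,\quad\gamma=\Big(\frac{\zeta}{2N\ell}\Big)^2,\quad t=\lceil4\ell/\gamma\rceil,\quad\xi=\frac{\gamma}{8t}.$$
Write $\delta^*=\delta^4/2^{19}$ for any $\delta$, and let $\delta_2=\gamma/(4q^2)$ and $T_2=\lfloor1/\delta_2^*\rfloor+1$.

For each example $e$ in the support of a realizable distribution, fix an accepting computation of $\mathtt{Ver}$. The *certificate* $C(e)$ contains the strings that occur as arguments or answers of its group queries. It also contains $\mathrm{cl}(z)$ for each of its queries $z$ to $X$. Thus $|C(e)|\le\ell$. Certificates are used only in the analysis.

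At every stage, the selections made so far define a deterministic oracle procedure that maps $x$ to a *view* $u(x)$. The view contains $x$ and the following data.

- A set $\mathrm{Kn}(x)$ of *known* strings and $X$-queries. For a string, the view records whether it is a label. For an $X$-query, it records the answer.
- A vector $a(x)\in\mathbb G^m$ of the known labels, padded with the generator. Initially only the generator is known.
- A list of *links*, which are true equations $B\cdot a(x)=B'\cdot\mathrm{pub}$. Here $\mathrm{pub}$ is a vector of group elements stored in the hypothesis. Let $L(x)$ be the span of the vectors $B$ in the links.
- The answers to the short queries.

Views only grow. Each of the $R$ rounds will add at most $T_2+2t\ell$ known objects. So we can fix
$$m=1+R(T_2+2t\ell),\qquad Z=N(m+\ell)+3q+\lceil2/\zeta\rceil .$$

If $2^n<\max(2Z,10q/\zeta)$, we put the whole encoding in every view. Group queries are then answered from this table, the encoding is left unchanged in Lemma C.1, and Steps 1 and 2 below are skipped. Assume from now on that $2^n$ is at least this large.

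### C.2 Trials

A *trial* on a pool $e_1,\dots,e_N$ draws independent uniform indices $i_0,i_1,\dots,i_{m_0}\in[N]$. It runs the predictor with test point $x_{i_0}$ and training examples $e_{i_1},\dots,e_{i_{m_0}}$. Queries to $X$ go to $\mathtt{Sim}$, with $U$ the set of all $X$-queries known in the pool.

Group queries are simulated as follows. Let $\mathbf a=(a(x_1),\dots,a(x_N))$. The trial keeps a list of strings, each paired with a linear form in $\mathbf a$. The list starts with the labels in $\mathbf a$ and their unit vectors. A query with an unlisted argument is answered $\bot$.

Any other query determines a form $F$, and we say that the trial *computes* the element $F\cdot\mathbf a$. The trial *compares* $F$ with each listed form $F'$, by testing in the real group whether $(F-F')\cdot\mathbf a=0$. It returns the string of the first match. If there is no match, it lists and returns a fresh uniform string.

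The trial *asks* the string arguments of its group queries and the queries logged by $\mathtt{Sim}$. It *touches* what it asks and the true labels of what it computes. It asks at most $\ell$ objects, computes at most $q$ elements, and makes at most $\nu=q(Nm+q)$ comparisons.

**Lemma C.1.** Fix a pool of examples that are valid for the target concept. Let $C=\bigcup_jC(e_j)$ and $\mathrm{Kn}=\bigcup_j\mathrm{Kn}(x_j)$. The probability that the trial errs and touches nothing in $C\setminus\mathrm{Kn}$ is at most $2\zeta$.

*Proof.* Choose an encoding $\sigma'$ uniformly subject to two conditions. The labels in $C\cup\mathrm{Kn}$ keep their discrete logarithms, and the other strings in $C\cup\mathrm{Kn}$ remain non-labels. Independently, take $X'$ from Definition 2.2, where $Q$ is the set of $X$-queries in the pool's accepting computations.

These computations are unchanged under $O'=(\sigma',X')$. So the uniform distribution on the pool is realizable under $O'$, and the predictor with oracle $O'$ errs on it with probability at most $\zeta$.

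Sample $\sigma'$ lazily and couple it with the simulated group. They agree until one of three events occurs.

1. A string in $C\setminus\mathrm{Kn}$ is touched.
2. An unlisted argument outside $C\cup\mathrm{Kn}$ is a label of $\sigma'$.
3. A fresh string lies in $C\cup\mathrm{Kn}$ or has appeared earlier in the run.

The last two events have total probability at most $2qp/(2^{2n}-Z)+qZ/2^{2n}\le5q/2^n\le\zeta/2$. Replacing $X'$ by $\mathtt{Sim}$ costs a further $1/Z\le\zeta/2$, by Definition 2.2. ∎

From now on the pool is i.i.d., and we single out $e_1=(x,y)$. The other examples, their views and the coins of the trial form a *context*. Its *constants* are $b=(a(x_2),\dots,a(x_N))$. Every comparison has the form $A\cdot b=B\cdot a(x)$. It is a *surprise* if it holds and $B\notin L(x)$.

**Lemma C.2** (Emulation). Given a context, we can efficiently sample a plain circuit, its *emulator*, with input $(u(x),y)$. Except with probability $\xi/2$ over the emulator and $e_1$, it reproduces the trial up to the first surprise.

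*Proof.* If $B\in L(x)$, the links turn the comparison into a relation on $(b,\mathrm{pub})$. Run the context with $\lceil2(|b|+|\mathrm{pub}|)/\xi\rceil$ fresh examples in place of $e_1$. Let $\mathrm{Rel}$ be the span of the true relations that arise in this way.

The emulator contains the context and $\mathrm{Rel}$. It declares a match exactly when $B\in L(x)$ and the resulting relation lies in $\mathrm{Rel}$. It never declares a false match. By Lemma A.2, except with probability $\xi/2$, the only matches that it misses are surprises. ∎

### C.3 The Algorithm

Let $\delta_3=\xi/(4\nu)$ and $T_1=\lfloor m/\delta_3^*\rfloor+1$.

> **Algorithm 1: Replicable Learner**
>
> Repeat for $R$ rounds:
>
> 1. *Links.* Call $\mathtt{rRule}$ $T_1$ times to add links.
> 2. *Computed elements.* Call $\mathtt{rRule}$ $T_2$ times to define a list $D(x)$ of at most $T_2$ group elements.
> 3. *Asked objects.* Select a plain circuit that maps $u(x)$ to a list $E(x)$ of at most $2t\ell$ strings and $X$-queries.
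> 4. Make $E(x)$ and the labels of $D(x)$ known, by querying $O$.
>
> Select a plain circuit $f$ that predicts $y$ from $u(x)$, with target $1-6\zeta$ and slack $\zeta$. Return $x\mapsto f(u(x))$.

The proof of the next lemma specifies Steps 1–3. Trials do not depend on links, so their distribution is fixed within a round.

**Lemma C.3.** Suppose that all selections succeed. Then the following hold in each round, where (b) and (c) concern two trials with the same $e_1$ and independent contexts.

- (a) After Step 1, an emulator fails to reproduce its whole trial with probability at most $2\xi$.
- (b) With probability at most $\gamma$, the two trials compute a common element outside $D(x)$.
- (c) With probability at most $\gamma$, the two trials ask a common object outside $E(x)$.

*Proof.* **Step 1.** The items are $(u(x),a(x))$. To sample a rule, draw a context, its emulator, a uniform guess for $y$ and a uniform $j\in[\nu]$. The constants are those of the context. The program outputs the $j$-th comparison of the emulator. For every program, the fixed map replaces the output by $\bot$ if $B\in L(x)$.

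Call $\mathtt{rRule}$ with parameter $\delta_3$. Append the selected constants to $\mathrm{pub}$. Whenever the selected rule hits $(u(x),a(x))$, add its equation to the links of $x$.

Suppose that a surprise has probability at least $\xi$ before the call. By Lemma C.2, a random rule outputs the first surprise with probability at least $(\xi/2)/(2\nu)=\delta_3$. So the call raises $\mathbb E[\dim L(x)]$ by at least $\delta_3^*$. This cannot happen $T_1$ times, because $\dim L(x)\le m$. The probability of a surprise never increases, so it ends below $\xi$. Together with Lemma C.2, this gives (a).

**Step 2.** Start with $D(x)$ empty. To sample an item, run a trial and let $z$ be its $j$-th computed element, for uniform $j\in[q]$. If there is no such element, let $z$ be the generator. The item's vector is $(a(x),z)$. Its string is $u(x)$, together with a flag that says whether $z\in D(x)$.

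The fixed map shows only $u(x)$ to the program. It returns $\bot$ if the flag is set or if the coefficient of $z$ is not $1$. A rule therefore defines an element $A\cdot b-B\cdot a(x)$ from $x$ alone, and it hits exactly when this element equals $z$ and $z\notin D(x)$.

To sample a rule, draw a context, its emulator, a guess for $y$ and an index $j'\in[q]$. The rule defines the $j'$-th element computed in the emulation. Call $\mathtt{rRule}$ with parameter $\delta_2$, and add the element defined by the selected rule to $D(x)$.

If (b) fails before the call, then by (a) a random rule hits with probability at least $(\gamma-2\xi)/(2q^2)\ge\delta_2$. So the call raises $\Pr[z\in D(x)]$ by at least $\delta_2^*$. This cannot happen $T_2$ times. Once (b) holds, it continues to hold.

**Step 3.** Apply Lemma A.1 to the complement of the event in (c), with target $1-\gamma/2$ and slack $\gamma/2$. A sample consists of $u(x)$ and the two lists of asked objects. We must show that some circuit meets the target.

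Take $t$ random emulators, run each with both labels, and output everything they ask. Let $w(z)$ be the probability, given $e_1$, that a trial asks $z$. Then $\sum_zw(z)\le\ell$. The expected failure probability of this circuit is at most
$$2\xi t+\mathbb E\sum_zw(z)^2(1-w(z))^t\le2\xi t+\ell/t\le\gamma/2 .$$
Some fixed choice of emulators does at least as well. ∎

**Lemma C.4.** If the distribution is realizable and all selections in the $R$ rounds succeed, then some plain circuit of polynomial size predicts $y$ from the final view with error at most $6\zeta$.

*Proof.* Each member of $C(e)$ becomes known at most once. So in some round, the probability that Step 4 makes a new member of $C(e)$ known is at most $\ell/R$. Consider the trials of this round.

Fix $e_1$ and an object $z\in C(e_1)$ that is still unknown after the round. If a trial asks $z$ with probability $w$, then the event in (c) has conditional probability at least $w^2$. The same holds for computing $z$ and the event in (b). By a union bound and Jensen's inequality,
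$$\Pr[\text{the trial touches }C(e_1)\setminus\mathrm{Kn}(x_1)]\le\ell/R+2\ell\sqrt\gamma\le2\zeta/N .$$
Trials are symmetric in the pool, so this bound holds at every position. By Lemma C.1, the trial errs with probability at most $4\zeta$.

By symmetry again, the error is the same conditioned on $i_0=1$. Under this conditioning, replacing the trial by its emulator adds at most $2\xi N\le\zeta$. Giving the emulator the label $0$ matters only if index $1$ is used for training, which has probability at most $m_0/N\le\zeta$.

Now fix the best context and emulator. The view of this round is part of the final view, so this is the required circuit. ∎

*Proof of Theorem 2.4.*

**Correctness.** By Lemmas C.4 and A.1, the output has error at most $7\zeta=\alpha$ unless a selection fails. We give each selection an equal share of $\beta$.

**Replicability.** The algorithm makes polynomially many calls to Lemma A.1. Each uses fresh examples, and its sample distribution is determined by $O$, $\mathcal D$ and the earlier outputs. The stability in Lemma A.1 needs no assumption on that distribution. So the algorithm is $\rho$-replicable on every $\mathcal D$, for a suitable inverse polynomial $\eta$.

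**Efficiency.** The number $T_2$ does not depend on $m$, so the parameters are not circular. A view has at most $m$ known objects and $RT_1$ links. The vector $\mathrm{pub}$ has at most $RT_1Nm$ entries, because $\mathtt{rRule}$ does not increase the number of constants.

An emulator takes a view as input, and it contains only a context and a basis of $\mathrm{Rel}$. Its size therefore does not depend on the sizes of earlier circuits. So one polynomial in $d$ and $1/\alpha$ bounds all candidate circuits, as well as the length and evaluation time of the hypothesis. Each sample is generated by computing polynomially many views and trials. ∎

**Remark C.5** (Several Groups). At most $q$ groups are used. Tabulate the small ones. For each of the others, keep separate vectors and links, and run Steps 1 and 2 with $\xi/q$ and $\gamma/q$ as the thresholds for that group. Use $\xi/q$ for each group in Lemma C.2 as well, and decrease $\xi$ by a factor of $q$ throughout. Union bounds over the groups give Lemmas C.1–C.3, and the rest of the proof is unchanged.

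## D A Local Family for Public-Key Cryptography

For each $n$, an oracle in our family has the following hidden tables.

- A permutation $G$ of $\{0,1\}^n$.
- For each *identity* $v=(P,i)\in\{0,1\}^{2n}$, a password $K(v)\in\{0,1\}^n$ and a pad $F_v:\{0,1\}^n\to\{0,1\}$.
- For each identity $v$ and each *tag* $\tau$, a permutation $\Pi_{v,\tau}$ of $\{0,1\}^n$.

A ciphertext is any pair $(r,c)\in\{0,1\}^{n+1}$, and its plaintext is $c\oplus F_v(r)$. A tag is the symbol $*$, a bit, or a pair of ciphertexts. The *message* of a bit is that bit. The message of a pair is the NAND of its two plaintexts. There are four queries.

- $\mathtt{gen}(s)$ returns $G(s)$.
- $\mathtt{key}(s,v)$ returns $K(v)$ if $G(s)=P$, and $\bot$ otherwise.
- $\mathtt{enc}(v,\tau,w)$ computes $r=\Pi_{v,\tau}(w)$. It returns $r$ if $\tau=*$, and $(r,F_v(r)\oplus\text{message})$ otherwise.
- $\mathtt{read}(k,v,\mathrm{loc})$ returns $\bot$ unless $k=K(v)$. In that case it returns the requested value of $F_v$, $\Pi_{v,\tau}$ or $\Pi_{v,\tau}^{-1}$.

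Every choice of tables gives correct implementations. The permutation $G$ is the one-way permutation. Each $\Pi_{v,*}$ is a trapdoor permutation, and the first half of its output is a hash function. The other tags give identity-based encryption and a homomorphic NAND gate whose output is a uniform encryption of its result. Negating a ciphertext twice with this gate rerandomizes it perfectly.

**Lemma D.1.** This family is local.

*Proof.* A query is short if $2^n\le c_0Z^3$, for a large constant $c_0$. Short queries are answered truthfully, and $X'$ agrees with $X$ on them. We consider the other lengths.

**The closure.** The *entries of* $z$ are the table entries consulted in answering it. If $z$ names $v=(P,i)$, we add $K(v)$ and the entry of $G$ with value $P$. There are at most six entries. Let $\mathrm{cl}(z)$ contain $z$ and the following queries for each entry.

- For $G(s)$: the query $\mathtt{gen}(s)$.
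- For $K(v)$: the queries $\mathtt{key}(G^{-1}(P),v)$ and $\mathtt{read}(K(v),v,\mathrm{loc}_0)$, where $\mathrm{loc}_0$ is a fixed location.
- For an entry of $F_v$ or $\Pi_{v,\tau}$: the one or two $\mathtt{read}$ queries that return it. For $\Pi_{v,\tau}(w)$, also $\mathtt{enc}(v,\tau,w)$.

**The simulator.** For a set $E$ of entries, the oracle $\mathrm{Lazy}(E)$ starts with $E$ as its records. The checks $G(s)=P$ and $k=K(v)$ fail unless these entries are recorded. Any other missing value is drawn uniformly and recorded.

Let $E_0$ contain the entries displayed by the $\mathtt{gen}$ queries and the successful $\mathtt{key}$ and $\mathtt{read}$ queries in $U$, including those used in their checks. Call $v=(P,i)$ *locked* if $E_0$ contains neither $K(v)$ nor an entry of $G$ with value $P$. The simulator is $\mathrm{Lazy}(E_0)$, except that $\mathtt{enc}$ queries in $U$ on locked identities receive their true answers.

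It logs each query. With $\mathtt{key}(s,v)$ it also logs $\mathtt{gen}(s)$, and with $\mathtt{read}(k,v,\mathrm{loc})$ it also logs $\mathtt{read}(k,v,\mathrm{loc}_0)$. For any query naming $v$, it logs $\mathtt{key}(s,v)$ if $G(s)=P$ is in $E_0$. If $K(v)$ is in $E_0$, it logs a $\mathtt{read}$ query for each consulted entry of $F_v$ or $\Pi_{v,\tau}$.

**The oracle $X'$.** Let $E_1$ consist of $E_0$, the entries of the queries in $Q$, and the entries consulted by $\mathtt{enc}$ queries in $U$ on locked identities. Let $X'$ be uniform subject to $E_1$. It agrees with $X$ on $Q$.

There are always $O(Z)$ records. So an unrecorded check is true in $X'$ with probability $O(2^{-n})$, and each new value is within distance $O(Z2^{-n})$ of uniform. Hence replacing $X'$ by $\mathrm{Lazy}(E_1)$ costs $O(Z2^{-n})$ per query. At the same cost, assume that no fresh $n$-bit value occurs in $E_1$, in $U$, or earlier in the run. The total cost is at most $1/Z$ for large $c_0$.

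**The coupling.** It remains to couple $\mathrm{Lazy}(E_1)$ with the simulator until a query in $\mathrm{cl}(Q)\setminus U$ is logged. Using an entry of $G$ in $E_1\setminus E_0$ logs such a query. So does presenting a password in $E_1\setminus E_0$. Thus $\mathtt{gen}$ queries and checks agree. For the remaining lookups on $v=(P,i)$, there are four cases.

1. *$K(v)\in E_0$.* A consulted entry in $E_1\setminus E_0$ is an entry of a query in $Q$. Its logged $\mathtt{read}$ query lies in $\mathrm{cl}(Q)\setminus U$.
2. *$v$ is not locked and $K(v)\notin E_0$.* If $Q$ names $v$, the logged $\mathtt{key}$ query lies in $\mathrm{cl}(Q)\setminus U$. Otherwise $E_1$ has no entries for $v$.
3. *$P$ was drawn during the run.* Then neither $E_1$ nor $U$ mentions $v$.
4. *$v$ is locked and $P$ was not drawn during the run.* All checks on $v$ fail. An $\mathtt{enc}$ query in $U$ receives its true answer from both oracles. Any other new $\mathtt{enc}$ query whose $\Pi$ entry is in $E_1$ lies in $\mathrm{cl}(Q)\setminus U$. The remaining new queries draw a fresh $r$, and a fresh pad bit if one is needed, so their answers are uniform in both oracles. Repeated queries repeat their answers. ∎

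## E Proofs for Section 4

*Proof of Corollary 4.1.* Let $s$ be the hypothesis length in Theorem 2.4. It does not depend on $\rho$ or $\beta$. Draw $J_1=\lceil4\ln(3/\beta)\rceil$ seeds. With each seed, run the learner on $J_2=O((s+\log(1/\beta))/\varepsilon)$ blocks of data, with all blocks disjoint. Use $\rho=1/8$ and failure probability $\beta/(3J_1J_2)$.

As in [MT07], output $h\in\{0,1\}^s$ with probability proportional to $(1+\varepsilon/4)^{\mathrm{count}(h)}$, where $\mathrm{count}(h)$ is the number of runs that returned $h$. This is efficient because only polynomially many strings have a nonzero count.

**Privacy.** One example affects one run. So it changes each output probability by a factor of at most $e^{\varepsilon/2}$. Polynomially many fair coins realize all these probabilities within a factor of $e^{\varepsilon/4}$, which gives $\varepsilon$-DP.

**Correctness.** For at least half of all seeds, two runs agree with probability at least $3/4$, and so some hypothesis has probability at least $3/4$. Each seed therefore produces a count of at least $J_2/2$ with probability at least $1/4$. Some seed does so, except with probability $\beta/3$. In that case the mechanism returns the output of one of the runs, except with probability $\beta/3$. All those outputs are accurate, except with probability $\beta/3$. ∎

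*Proof of Corollary 4.2.* Choose the encodings and the tables of Appendix D uniformly. We recall why the primitives are then secure against any adversary with polynomially many queries, whatever its running time.

For DDH this is the bound of [Sho97]. For the other primitives, replace the tables by $\mathrm{Lazy}(\emptyset)$ at a cost of $2^{-\Omega(n)}$. Each challenge is the answer to a $\mathtt{gen}$ or $\mathtt{enc}$ query with a hidden uniform argument. The adversary guesses that argument, the master secret or the target password with probability $2^{-\Omega(n)}$. Until it does, its view is independent of the argument and of the encrypted bit. Collision resistance follows from the birthday bound.

For decision games, the same arguments applied to two independent challenges bound the expected squared advantage. Markov's inequality and the Borel–Cantelli lemma now give one implementation $O$ that is secure against all probabilistic polynomial-time algorithms with oracles $O$ and SAT.

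Suppose that a fully black-box separation exists. Its learner is correct for every implementation. By Lemma D.1, Theorem 2.4 and Corollary 4.1, the class has a replicable learner and a pure DP learner that run in polynomial time with $O$ and SAT. Giving the appropriate one to the reduction yields a polynomial-time algorithm with these oracles that breaks $O$, a contradiction. ∎
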